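# THE LENGTH OF THE B-MATRIX ITERATION IN EUCLIDEAN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

De Leeuw (1977) proved that the steps of the B-matrix (SMACOF) algorithm for Euclidean scaling tend to zero. We show that, for normalized data, their sum from the first iterate onward is at most $N=2^{C(m+np)}$. Here $n$ is the number of objects, $p$ the dimensionality, $m$ the number of positive weights, and $C$ an absolute constant. The bound does not depend on the values of the weights or the dissimilarities, or on the start. The distance to the limit is $O(k^{-1/(N-2)})$, with a factor that may depend on data and start. For fixed $p\ge2$, examples with missing data show that exponential dependence on $m$ is necessary in both results. The upper bounds extend to nonmetric scaling with a polyhedral cone of nonnegative disparities.

## 1: INTRODUCTION

Let $w_{ij}$ and $\delta_{ij}$ be symmetric nonnegative weights and dissimilarities for $n$ objects. Let $m$ be the number of pairs $i<j$ with $w_{ij}>0$. As usual these pairs are assumed to form a connected graph, so that $n\le m+1$. Metric multidimensional scaling (MDS) asks for an $n\times p$ matrix $X$ minimizing

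$$\sigma(X)=\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2=\eta_\delta^2-2\rho(X)+\eta^2(X),$$

where $d_{ij}(X)$ is the Euclidean distance between rows $x_i$ and $x_j$, and

$$\eta_\delta^2=\sum_{i<j}w_{ij}\delta_{ij}^2>0,\qquad \rho(X)=\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X),\qquad \eta^2(X)=\sum_{i<j}w_{ij}d_{ij}^2(X).$$

With $u_i$ the unit vectors and $A_{ij}=(u_i-u_j)(u_i-u_j)'$, put

$$V=\sum_{i<j}w_{ij}A_{ij},\qquad B(X)=\sum_{i<j,\ d_{ij}(X)>0}\frac{w_{ij}\delta_{ij}}{d_{ij}(X)}A_{ij}.$$

The *B-matrix algorithm* is

$$X^{k+1}=V^+B(X^k)X^k.$$

The iterates with $k\ge1$ are centered, and $\eta$ is a norm on centered matrices. We call $h_k=\eta(X^{k+1}-X^k)$ the $k$-th *step*, and $\sum_{k\ge1}h_k$ the *length* of the iteration. The step $h_0$ is left out because the scale of $X^0$ is arbitrary.

Our main result, theorem 5.1, bounds the length divided by $\eta_\delta$, and the exponent of convergence, in terms of $m$, $n$ and $p$ alone. Points may coincide and stationary points may be degenerate. Section 6 gives lower bounds, and section 7 treats nonmetric MDS.

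## 2: PREVIOUS WORK

The iteration goes back to Guttman (1968). Theorem 5.3 of De Leeuw (1977) states that the fit improves monotonically, that accumulation points are fixed points, and that $h_k\to0$. Its proof gives $\sum_{k\ge1} h_k^2\le\eta_\delta^2$, so one of $h_1,\dots,h_k$ is at most $\eta_\delta/\sqrt k$. For difference-of-convex algorithms in general the order $k^{-1/2}$ is exact (Abbaszadehpeivasti, De Klerk and Zamani, 2024). De Leeuw (1988, 2024) obtains local linear convergence under nondegeneracy assumptions.

Convergence of the whole sequence is no longer open. It follows from the Łojasiewicz analysis of Le Thi, Huynh and Pham Dinh (2018), and Ram and Sabach (2024) prove it for an inertial form of SMACOF. Such arguments give a finite length and a rate, but in terms of an unspecified constant and exponent belonging to the particular loss function. We know of no earlier bound on either quantity that holds for all MDS problems of a given size.

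Several of our tools are borrowed. The smooth function in section 3 is a difference of Moreau envelopes, as in Themelis, Hermans and Patrinos (2020). Comparing a trajectory with the curve of smallest gradients is the method of Kurdyka (1998) and D'Acunto and Kurdyka (2005, 2021). The latter papers bound exponents and lengths of gradient curves for polynomials. Josz (2023) bounds lengths for the discrete gradient method. The passage from an exponent to a rate follows Attouch and Bolte (2009).

In section 6 we compose linkages, an idea as old as Kempe (1876). We also use a variant of the Leonardo framework, whose exponentially high order of flexibility is known (Tarnai and Lengyel, 2011; see also Gortler, Holmes-Cerfon and Theran, 2025).

What we add is a uniform, singly exponential bound for a discrete iteration with a discontinuous update, and proofs that this iteration really does behave exponentially badly.

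## 3: PROBLEM REDUCTION: A SMOOTH LOSS FUNCTION

In this section and the next we rescale so that $\eta_\delta=1$. Matrices carry the trace inner product and its norm. For each pair $e=(i,j)$ with positive weight define

$$a_e=w_{ij}^{1/2}(V^+)^{1/2}(u_i-u_j),\qquad \beta_e=w_{ij}^{1/2}\delta_{ij}.$$

Then $\|\beta\|=1$, and $\sum a_ea_e'$ is the centering projector. In the coordinates $Z=V^{1/2}X$ we have $\eta(X)=\|Z\|$, and $\rho$ becomes

$$\rho(Z)=\sum_e\beta_e\|Z'a_e\|\le\|Z\|.$$

We use this formula for all $n\times p$ matrices $Z$. The algorithm reads

$$Z^{k+1}=\sum_e\beta_e\,\frac{a_ea_e'Z^k}{\|(Z^k)'a_e\|}\in\partial\rho(Z^k),$$

where terms with a zero denominator are dropped.

The function $\rho$ is the support function of a compact convex subset $\mathcal K$ of the unit ball. Let $\Pi$ be the projection on $\mathcal K$. We need some standard convex analysis (Moreau, 1965; Rockafellar, 1970).

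**Fact 3.1:**

a) $G\in\partial\rho(Z)$ if and only if $G\in\mathcal K$ and $\langle G,Z\rangle=\rho(Z)$, if and only if $G=\Pi(Z+G)$.

b) $Z(W)=W-\Pi W$ is the minimizer of $\rho(Z)+\frac12\|Z-W\|^2$.

c) The gradient of $\|W-\Pi W\|^2$ is $2(W-\Pi W)$, and the map $W\mapsto W-2\Pi W$ is nonexpansive.

By a), $\|Z^k\|\le1$ for $k\ge1$, and

$$\langle Z^{k+1},Z^{k+2}\rangle=\rho(Z^{k+1})\ge\|Z^{k+1}\|^2.\tag{1}$$

Since $\sigma(X^k)=1-\|Z^{k+1}\|^2+h_k^2$, this gives the familiar first inequality in

$$h_k^2\le\sigma(X^k)-\sigma(X^{k+1}),\qquad \eta(X^l-X^k)\le\sqrt{(l-k)\,\sigma(X^k)}\quad(l\ge k).\tag{2}$$

The second follows by Cauchy-Schwarz. Both hold without the normalization. We also note that $\nabla\sigma(X^k)=2V(X^k-X^{k+1})$ whenever the gradient exists.

Now define

$$F(W)=\|W-\Pi W\|^2-\tfrac12\|W\|^2.$$

Its gradient $W-2\Pi W$ is nonexpansive. Let $\mathcal B$ be the ball $\|W\|\le2$. For $s$ in the interval $I=F(\mathcal B)$ put

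$$\varphi(s)=\min\{\|\nabla F(W)\|:W\in\mathcal B,\ F(W)=s\}.$$

For $k\ge1$ put $W^k=Z^k+Z^{k+1}\in\mathcal B$ and $F_k=F(W^k)$.

**Theorem 3.2:** For all $k\ge1$:

a) $\|\nabla F(W^k)\|=h_k$ and $\sigma(X^k)=1+F_k+\frac12h_k^2$.

b) $F_k-F_{k+1}\ge\frac12(h_k^2+h_{k+1}^2)$.

c) $h_k+h_{k+1}\le4\int_{F_{k+1}}^{F_k}ds/\varphi(s)$.

**Proof:** We have $\Pi W^k=Z^{k+1}$. Hence $\nabla F(W^k)=Z^k-Z^{k+1}$ and $F_k=\frac12h_k^2-\|Z^{k+1}\|^2$, which proves a). Expanding the squares gives

$$2(F_k-F_{k+1})=h_k^2+h_{k+1}^2+4\langle Z^{k+1},Z^{k+2}-Z^{k+1}\rangle,$$

so b) follows from (1).

For c) let $H=h_k+h_{k+1}$, which we may suppose positive. If $W$ lies on the segment from $W^k$ to $W^{k+1}$, comparison with both endpoints gives

$$2\|\nabla F(W)\|\le h_k+h_{k+1}+\|W^{k+1}-W^k\|\le2H.$$

On this segment $F$ takes every value in $[F_{k+1},F_k]$. Thus $\varphi\le H$ on that interval, whose length is at least $H^2/4$ by b). //

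## 4: PROBLEM MANIPULATION: USE OF ELIMINATION

It remains to estimate $\varphi$. A set is *semialgebraic* if it is described by a Boolean combination of sign conditions on finitely many real polynomials. Its *complexity* is the smallest possible sum of their degrees. We use two cases of effective quantifier elimination (Basu, Pollack and Roy, 2006, theorem 14.16). Neither bound depends on the coefficients.

**Fact 4.1:**

a) The projection on five coordinates of the real zero set of a quartic in $D$ variables has complexity at most $2^{cD}$, with $c$ absolute.

b) Suppose a first-order formula, with a fixed number of real variables, defines a set in terms of a given set of complexity at most $M$, where $M\ge2$. Then the new set has complexity at most $M^c$, with $c$ depending only on the formula.

We also use that a semialgebraic function of one variable is continuously differentiable outside a finite set and has one-sided Puiseux expansions. Write $\nu=m+np$. The constants in $O(\nu)$ below are absolute.

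**Theorem 4.2:** For all matrices $E$ and $E^*$ the set

$$S=\{(F(W),\|\nabla F(W)\|^2,\langle E,W\rangle,\langle E^*,W\rangle):W\in\mathcal B\}\subset\mathbb R^4$$

has complexity at most $2^{O(\nu)}$.

**Proof:** With $Z=Z(W)$ we have $F=\|Z\|^2-\frac12\|W\|^2$ and $\nabla F=2Z-W$. So the points of $S$ are $\Psi(W,Z(W))$ for a quadratic map $\Psi$.

For $\varepsilon>0$ put $t_e=(\varepsilon^2+\|Z'a_e\|^2)^{1/2}$ and $\rho_\varepsilon(Z)=\sum\beta_et_e$. This function is convex and differentiable, and $0\le\rho_\varepsilon-\rho\le\varepsilon\sqrt m$. Let $Z_\varepsilon(W)$ minimize $\rho_\varepsilon(Z)+\frac12\|Z-W\|^2$. Adding the strong convexity inequalities at the two minimizers gives

$$\|Z_\varepsilon(W)-Z(W)\|^2\le\varepsilon\sqrt m.\tag{3}$$

Moreover $Z=Z_\varepsilon(W)$ if and only if there are numbers $t_e,v_e$ with

$$t_e\ge0,\qquad t_e^2=\varepsilon^2+\|Z'a_e\|^2,\qquad v_et_e=\beta_e,\qquad W=Z+\sum_ev_ea_ea_e'Z.\tag{4}$$

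Add the conditions $\|W\|^2\le4$ and $y=\Psi(W,Z)$, and turn each inequality into an equation with a squared slack variable. All equations have degree at most two, so the sum of their squares is a single quartic in $O(\nu)$ variables.

Project its zero set on $(\varepsilon,y)$ and keep the part with $\varepsilon>0$. By (3) and compactness of $S$, we have $y\in S$ exactly when $(0,y)$ is in the closure of that part. Now apply fact 4.1. //

**Theorem 4.3:** There is an absolute constant $C$ such that, with $N=2^{C\nu}$:

a) $\varphi$ has finitely many zeros, and $\int_Ids/\varphi(s)\le N/4$.

b) For each $s_0\in I$ with $s_0<\max I$ there is a $\gamma>0$ such that $\varphi(s_0+t)\ge\gamma t^{1-1/N}$ for all small $t>0$.

**Proof:** Let $M_s$ be the compact set on which the minimum defining $\varphi(s)$ is attained. Its support function is differentiable almost everywhere. So for almost every $E$ the function $\langle E,\cdot\rangle$ has a unique maximizer on $M_s$. The exceptional pairs $(E,s)$ form a semialgebraic set, because $F$ is semialgebraic. By Fubini's theorem we can fix $E$ such that the maximizer $W(s)$ is unique for almost all $s$, hence for all but finitely many.

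Let $\omega(s)=\langle E^*,W(s)\rangle$ be one of the $np$ entries of $W(s)$. Among the points of $S$ with first coordinate $s$, minimize the second coordinate, then maximize the third, then the fourth. The resulting point has second coordinate $\varphi^2(s)$ and, with finitely many exceptions, fourth coordinate $\omega(s)$. At the exceptions we use it to define $\omega$.

This selection is a fixed first-order formula. The graphs of $\varphi$ and $\omega$ therefore have complexity at most $N_1=2^{O(\nu)}$. A graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials describing it. Thus each of these graphs lies on a curve $\Phi(s,x)=0$, with $\Phi\ne0$ of degree at most $N_1$.

For all but finitely many $x$ it follows that $\omega(s)=x$ has at most $N_1$ solutions. Since $|\omega|\le2$, a change of variables on the monotone pieces gives $\int_I|\dot\omega|\,ds\le4N_1$. Differentiating $F(W(s))=s$ gives

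$$1\le\varphi(s)\|\dot W(s)\|$$

outside a finite set. Hence $\varphi$ has finitely many zeros and $\int_Ids/\varphi\le4npN_1$. Choosing $C$ so that $N\ge16npN_1$ proves a).

For b) write $\varphi(s_0+t)=\gamma_0t^\theta(1+o(1))$ with $\gamma_0>0$. Expand $\Phi(s_0+t,x)$ in monomials $t^ix^j$ and substitute $x=\varphi(s_0+t)$. The result vanishes, so two distinct monomials have the same order $i+j\theta$. Thus $\theta$ is rational with denominator at most $N_1$. By a) we have $\theta<1$, and consequently $\theta\le1-1/N$. //

## 5: THE METRIC CASE

**Theorem 5.1:** There is an absolute constant $C$ such that the following holds, with $N=2^{C(m+np)}$, for every problem of section 1 and every start $X^0$.

a) The length satisfies

$$\sum_{k\ge1}\eta(X^{k+1}-X^k)\le N\eta_\delta.$$

In particular $\min_{1\le j\le k}h_j\le N\eta_\delta/k$, and for each $\varepsilon>0$ at most $N/\varepsilon$ of the steps $h_1,h_2,\dots$ exceed $\varepsilon\eta_\delta$.

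b) $X^k$ converges to a configuration $X^\infty$ with $VX^\infty\in\partial\rho(X^\infty)$. The value $\sigma(X^\infty)$ lies in a finite set that does not depend on the start. If $\rho$ is differentiable at $X^\infty$, for instance if $d_{ij}(X^\infty)>0$ whenever $w_{ij}>0$, then $X^\infty$ is a fixed point and $\nabla\sigma(X^\infty)=0$.

c) With implied constants that may depend on the data and the start,

$$\eta(X^k-X^\infty)=O\big(k^{-1/(N-2)}\big),\qquad \sigma(X^k)-\sigma(X^\infty)=O\big(k^{-N/(N-2)}\big).$$

**Proof:** Multiplying the dissimilarities by a positive constant multiplies all $X^k$ with $k\ge1$ by that constant. So we may take $\eta_\delta=1$. Part a) follows by summing theorem 3.2c and using theorem 4.3a.

The sequence is therefore Cauchy. The graph of $\partial\rho$ is closed, so $Z^\infty\in\partial\rho(Z^\infty)$. This is the inclusion in b). At a point of differentiability the only subgradient is $B(X)X$, which gives the fixed point statement. By theorem 3.2a the number $F_\infty=\lim F_k=\sigma(X^\infty)-1$ is one of the finitely many zeros of $\varphi$.

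For c) put $g_k=F_k-F_\infty$. If some $g_k$ is zero, the sequence is constant from then on. Otherwise $h_k\ge\varphi(F_k)\ge\gamma g_k^{1-1/N}$ for large $k$. With $\alpha=1-2/N$, theorem 3.2b gives $g_k-g_{k+1}\ge\frac12\gamma^2g_k^{1+\alpha}$. By convexity of $g^{-\alpha}$,

$$g_{k+1}^{-\alpha}-g_k^{-\alpha}\ge\alpha g_k^{-1-\alpha}(g_k-g_{k+1})\ge\tfrac12\alpha\gamma^2.$$

Hence $g_k=O(k^{-N/(N-2)})$. Finally, theorems 3.2 and 4.3b give, for large $k$,

$$0\le\sigma(X^k)-\sigma(X^\infty)=g_k+\tfrac12h_k^2\le2g_k,\qquad \sum_{j\ge k}h_j\le\frac{4N}{\gamma}\,g_k^{1/N}.\quad//$$

De Leeuw (1977, theorem 5.3b) asserts the fixed point property without a differentiability condition. Some condition is needed. Take $n=4$, unit weights, and

$$\delta_{12}=\delta_{13}=\delta_{24}=1,\qquad\delta_{34}=3,\qquad\delta_{14}=\delta_{23}=0.$$

Let $X(\theta)$ have rows

$$x_{1,2}=\tfrac14(\pm(1-\cos\theta),\ \sin\theta),\qquad x_{3,4}=\tfrac14(\pm(3+\cos\theta),\ -\sin\theta).$$

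For $0<\theta<\pi$ the unit vector along $x_3-x_1$ is $(\cos\frac\theta2,-\sin\frac\theta2)$. Hence the update $\frac14B(X)X$ sends $X(\theta)$ to $X(\theta/2)$. The limit $X(0)$ has first row $(0,0)$, but its update has first row $(-\frac14,0)$.

## 6: LOWER BOUNDS

All examples in this section have $p=2$. Adding zero columns carries their trajectories to every $p>2$. We first show that the order $1/k$ in theorem 5.1a is the best one that holds uniformly in the data.

**Theorem 6.1:** There is an absolute $\gamma>0$ such that, for each $k\ge1$, some problem with $n=3$ and some start have $\min_{j\le k}h_j\ge\gamma\eta_\delta/k$.

**Proof:** Let all dissimilarities be one, $w_{12}=w_{13}=1$ and $w_{23}=c^2/k$, with $c$ a small absolute constant. Start from the triangle with unit legs and a right angle at $x_1$. Then $\sigma(X^0)\le c^2/k$, so (2) gives $\eta(X^j-X^0)\le c$ for $j\le k$.

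The triangle thus stays close to its initial shape. The component of $\partial\sigma/\partial x_3$ perpendicular to $x_3-x_1$ is then at least a constant times $w_{23}$ in size. Since $\|\nabla\sigma(X^j)\|\le2\sqrt3\,h_j$ and $\eta_\delta\le\sqrt3$, the theorem follows. //

Next we build a linkage that iterates a quadratic map, and let the algorithm pull it slowly through its range.

**Theorem 6.2:** There is an absolute $\gamma>0$ such that, for each $l\ge1$, some problem with $n=4l+3$ and $m=2n-3$, and some start, give length at least $\gamma\,2^l\,l^{-1/2}\eta_\delta$. All positive weights but one are equal to one.

**Proof:** *One stage.* Identify the plane with $\mathbb C$. For large $R$ put

$$b=R+1+i,\qquad P(\xi)=R\,e^{2i\xi/R^2},\qquad Q(\zeta)=b-i\,e^{2i\zeta/R^2}.$$

For bounded $\xi,\zeta$ the real part of $Q(\zeta)-P(\xi)$ is $1+2\zeta/R^2+O(R^{-3})$, and the imaginary part is $-2\xi/R+O(R^{-4})$. Thus

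$$\tfrac14R^2\big(|Q(\zeta)-P(\xi)|^2-1\big)=\zeta+\xi^2+O(1/R),$$

and the left side is analytic in $(\xi,\zeta,1/R)$, also at $1/R=0$. By the implicit function theorem, the equation $|Q(\zeta)-P(\xi)|^2=1+7.6/R^2$ has a continuous solution $\zeta=T(\xi)$ on $J=[-1.95,1.95]$. As $R\to\infty$ it tends uniformly to $1.9-\xi^2$.

This polynomial maps $J$ into its interior. Its second iterate equals $1.09$ at $\pm1$ and $-1.71$ at $0$. We can therefore fix $R$, independently of $l$, so that

$$T(J)\subset J,\qquad T^2(\pm1)>1,\qquad T^2(0)<-1,\tag{5}$$

where powers denote iterates. We take $R$ large enough that the triangles $(0,b,P(\xi))$ and $(P(\xi),b,Q(T\xi))$ are nondegenerate on $J$, and that $D(\xi)=|P(\xi)-b|$ is strictly decreasing on $J$.

There are points $\xi_0<\dots<\xi_{2^l}$ in $[-1,1]$ at which $T^{2l}$ takes the values $1$ and $-1$ alternately. This is clear for $l=0$. Given such points for $l$, insert a zero of $T^{2l}$ between each two. By (5), $T^{2l+2}$ is alternately above $1$ and below $-1$ on the enlarged list. The intermediate value theorem completes the induction.

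*The linkage.* Let $U(z)=b-z$ and $c_j=U^j(0)$, so that $c_j$ alternates between $0$ and $b$. For $\xi\in[-1,1]$ the configuration $X(\xi)$ consists of the points $0,b,P_0,Q_1,P_1,\dots,Q_{2l},P_{2l}$, where

$$P_j=U^jP(T^j\xi),\qquad Q_j=U^{j-1}Q(T^j\xi).$$

Join $0$ to $b$, and $P_0$ to both. For $j\ge1$ join $Q_j$ to $P_{j-1}$ and $c_j$, and join $P_j$ to $Q_j$ and $c_j$. These last four edges have the constant lengths $(1+7.6/R^2)^{1/2}$, $1$, $(R^2+1)^{1/2}$ and $R$. Each point after the second is joined to two earlier points and forms a nondegenerate triangle with them.

Only the edge from $P_0$ to $b$ has a length depending on $\xi$, namely $D(\xi)$. Call it the *driver*, and give it weight $\varepsilon$ and dissimilarity $D(3/2)$. Give each other edge weight one, and its length as dissimilarity. Then $\eta_\delta=O(\sqrt l)$. Start at $X^0=X(-1)$.

*The iteration.* Fix $l$ and let $\varepsilon\to0$. We have $\sigma(X^k)\le\varepsilon(D(-1)-D(3/2))^2$ for all $k$. So the driver is never longer than $D(-1)$, and all other residuals are $O(\sqrt\varepsilon)$. The edges of weight one connect all points, so by (2) each difference $x_i-x_j$ changes by at most $K\sqrt\varepsilon$ in a step. Here $K$ does not depend on $\varepsilon$ or $k$.

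Consider the vectors of edge lengths with the driver in $[D(1),D(-1)]$ and the other lengths within a small fixed tolerance of their dissimilarities. Intersect circles successively, orienting each triangle as in $X(\xi)$. By compactness, for a small enough tolerance this determines a configuration up to rigid motion. It depends continuously on the lengths, and its triangle areas are bounded away from zero.

Let $k^*$ be the first index at which the driver has length at most $D(1)$. For small $\varepsilon$ a single step cannot reverse any of these triangles. By induction, every $X^k$ with $k<k^*$ is one of the configurations just described.

If $k^*$ were infinite, $X^\infty$ would be such a configuration too, and $\nabla\sigma(X^\infty)=0$ by theorem 5.1b. The last point has only two edges, in independent directions, so both their residuals vanish. Working backwards to $P_0$, the residual of the driver vanishes. This contradicts $D(3/2)<D(1)$, so $k^*$ is finite.

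Let $k_\mu$ be the first index at which the driver has length at most $D(\xi_\mu)+K\sqrt\varepsilon$. Then $k_0\le\dots\le k_{2^l}<k^*$, and at $k_\mu$ the driver is within $K\sqrt\varepsilon$ of $D(\xi_\mu)$. Hence $X^{k_\mu}$ tends to $X(\xi_\mu)$, up to rigid motion, as $\varepsilon\to0$. At these indices the distance between the points labelled $P_{2l}$ and $b$ tends alternately to $D(1)$ and $D(-1)$.

These two points are connected by a path of two edges of weight one, so their distance changes by at most $\sqrt2\,h_k$ in step $k$. As $h_0\to0$, for small $\varepsilon$ we obtain

$$\sum_{k\ge1}h_k\ge2^{l-1}(D(-1)-D(1)).\quad//$$

The estimate involves only finitely many iterates, all with positive edge lengths. It therefore survives small changes in the start and the data, including changes that make all weights positive.

**Theorem 6.3:** Let $n\ge4$ and $q=2^{n-2}$. There is a problem with $2n-3$ weights equal to one and the others zero, and a nonempty open set of starts, such that

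$$\eta(X^k-X^\infty)\ge\gamma k^{-1/(q-2)}$$

for some $\gamma>0$ and all large $k$.

**Proof:** Let $z_1,z_2,z_3$ be a nondegenerate triangle. Put $c(j)=1$ for even $j$ and $c(j)=2$ for odd $j$. For $j\ge4$ let $z_j$ be the midpoint of $z_{j-1}$ and $z_{c(j)}$, and let $\ell_j$ be the line through these three points. No $z_j$ with $j\ge3$ lies on the line $z_1z_2$, so $\ell_j$ and $\ell_{j+1}$ are not parallel.

The edges are the sides of the triangle and the pairs $\{j,j-1\}$ and $\{j,c(j)\}$ for $j\ge4$. Their dissimilarities are their lengths in $z$. By the equality case of the triangle inequality, $\sigma$ vanishes exactly on the configurations congruent to $z$. Let $r(X)$ be the $\eta$-distance to that set. Since $\sigma$ is coercive on centered configurations, $r\to0$ as $\sigma\to0$.

*A flat curve.* Keep $z_1,z_2,z_3$ fixed, and rotate each other $z_j$ about $z_{c(j)}$ by an angle $\theta_j$. At the origin, the length of edge $\{j,j-1\}$ has derivative zero with respect to $\theta_j$. For $j\ge5$ its derivative with respect to $\theta_{j-1}$ is nonzero. That length is therefore preserved by an analytic choice $\theta_{j-1}=O(\theta_j^2)$.

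Starting from $\theta_n=t$ we obtain a curve $X(t)$ with $\dot X(0)\ne0$. Only edge $\{3,4\}$ changes length, by $O(\theta_4^2)=O(t^{q/2})$. Thus $\sigma(X(t))=O(t^q)$.

*A local inequality.* Consider the affine space in which $x_1=z_1$ and $x_2$ is on the line $z_1z_2$. Every configuration near $z$ is moved into this space by a rigid motion that depends smoothly on it. Hence $\|X-z\|=O(r(X))$ in this space near $z$.

A null vector $v$ of the Hessian at $z$ of the restricted loss preserves all edge lengths to first order. Thus $v_1=v_2=v_3=0$. Edge $\{j,c(j)\}$ gives $v_j\perp\ell_j$, and for $j<n$ edge $\{j+1,j\}$ then gives $v_j\perp\ell_{j+1}$. So $v_j=0$ for $j<n$, and the null space is spanned by $\dot X(0)$.

Use local coordinates $X=X(t)+Y$ in the space, with $Y\perp\dot X(0)$. Near $z$ the loss is uniformly strongly convex in $Y$, which gives $\sigma(X)\le\sigma(X(t))+O(\|\nabla\sigma(X)\|^2)$. Also $|t|=O(r(X))$. Write $h$ for the step taken from $X$. By invariance under congruence there are $K\ge1$ and $\bar r>0$ such that

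$$\sigma\le K(h^2+r^q)\quad\text{whenever }r\le\bar r.\tag{6}$$

Enlarge $K$ so that $\sigma<2Kr^q$ at $X(t)$ for all small $t\ne0$.

*An invariant region.* Suppose $0<r\le\bar r$ and $\sigma\le2Kr^q$. By (2) and (6), the values after one step satisfy

$$\sigma^+\le(1-1/K)\sigma+r^q\le(2K-1)r^q,\qquad r^+\ge r\big(1-\sqrt{2K}\,r^{q/2-1}\big).$$

After decreasing $\bar r$, these imply $r^+\ge r/2$ and $\sigma^+\le2K(r^+)^q$.

Choose $\bar\sigma>0$ so that $\sigma<\bar\sigma$ forces $r\le\bar r$. By theorem 5.1b we can also take $\bar\sigma$ below all positive limiting values of the loss. The starts with $\sigma<\min(\bar\sigma,2Kr^q)$ form a nonempty open set. From these starts $\sigma(X^\infty)=0$, and $r_k=r(X^k)$ satisfies $r_{k+1}\ge r_k/2>0$ and $\sigma(X^k)\le2Kr_k^q$ for all $k$.

For large $k$ let $j<k$ be the last index with $r_j\ge2r_k$. Then $r_j\le2r_{j+1}<4r_k$, and (2) gives

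$$r_k\le r_j-r_k\le\sqrt{k\,\sigma(X^j)}\le\sqrt{2Kk\,(4r_k)^q}.$$

Thus $r_k^{q-2}\ge1/(2K4^qk)$. Finally $\eta(X^k-X^\infty)\ge r_k$. //

Since $n\le m+1$, theorems 5.1, 6.2 and 6.3 combine as follows.

**Theorem 6.4:** Fix $p\ge2$, and consider all metric problems with at most $m$ positive weights and all starts. As $m\to\infty$:

a) The supremum of the length divided by $\eta_\delta$ is $2^{\Theta(m)}$.

b) The supremum of the exponents $\alpha$ for which $\eta(X^k-X^\infty)=O(k^{-\alpha})$ always holds is $2^{-\Theta(m)}$.

This settles the dependence on $m$, up to constants in the exponent. In terms of $n$ a gap remains: the worst normalized length in the plane lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. We prove no lower bound for complete data with equal weights.

## 7: NONMETRIC MDS

Now let the $m$ disparities $\Delta=(\delta_{ij})$ range over a cone $\Gamma\ne\{0\}$ of nonnegative vectors, defined by $f$ homogeneous linear inequalities. Ordinal scaling, with $0\le\delta_{(1)}\le\dots\le\delta_{(m)}$, has $f=m$.

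Let $\rho(X)$ be the maximum of $\sum_{i<j} w_{ij}\delta_{ij}d_{ij}(X)$ over the $\Delta\in\Gamma$ with $\eta_\delta=1$, and let $\hat\Delta(X)$ be any maximizer. It is the normalized regression of the distances on $\Gamma$ whenever that regression is nonzero. The loss is $\sigma=1-2\rho+\eta^2$, and De Leeuw's nonmetric algorithm, with normalized disparities, is

$$X^{k+1}=V^+B(X^k,\hat\Delta(X^k))X^k.$$

**Theorem 7.1:** For such a cone and every start, this algorithm satisfies a), b) and c) of theorem 5.1, with $\eta_\delta=1$ and $N=2^{C(m+np+f)}$ for an absolute constant $C$.

**Proof:** In the coordinates of section 3 write $\Gamma=\{\beta:L\beta\ge0\}$, and let $P$ be the projection on $\Gamma$. The function

$$g(t)=\max\{\beta't:\beta\in\Gamma,\ \|\beta\|\le1\}=\|Pt\|$$

is convex, positively homogeneous, nondecreasing in each coordinate, and 1-Lipschitz. So $\rho(Z)=g((\|Z'a_e\|)_e)$ is again convex, positively homogeneous, semialgebraic and at most $\|Z\|$. By Cauchy-Schwarz, $\langle Z^{k+1},Y\rangle\le\rho(Y)$ for all $Y$, with equality at $Y=Z^k$. Thus $Z^{k+1}\in\partial\rho(Z^k)$, and section 3 applies.

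In theorem 4.2 take $\rho_\varepsilon(Z)=g(t)$, with $t_e$ as before. Inequality (3) still holds. All $t_e$ are positive, so $Pt\ne0$ and $g$ has gradient $\beta=Pt/\|Pt\|$ at $t$. By Moreau's decomposition, this $\beta$ is characterized by the existence of a scalar $\tau$ and a vector $\lambda$ with

$$\tau\beta=t+L'\lambda,\quad\tau\ge0,\quad\lambda\ge0,\quad L\beta\ge0,\quad\lambda'L\beta=0,\quad\|\beta\|^2=1.$$

Add these conditions to (4). They have degree at most two and bring in $O(m+f)$ variables, slack variables included. Section 4 therefore holds with $\nu=m+np+f$, and the proof of theorem 5.1 is unchanged. //
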